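\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Can Deeper be Better when Training is Noisy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach and Shalev-Shwartz showed that on Cantor distributions which shallow networks approximate poorly, a ReLU network with a particular initialization starts with a small gradient and a nearly trivial error. They conjectured that gradient-based training fails on all distributions which shallow networks approximate poorly. We prove a hardness theorem for every distribution on a cube of fixed dimension $d$, every depth, and every step of training, provided that the first layer receives a little Gaussian noise. Let $\Lambda$ be the ratio between the norm of that layer and the noise level. We show that the mean squared advantage of the network over guessing is at most $O(\Lambda^{(d+1)/2})$ times the advantage of the best linear classifier. This proves the conjecture in fixed dimension for noisy training, including noisy SGD, even when the noise is exponentially small. We also show that, at any fixed accuracy and confidence, one hidden layer of width $O(\Lambda^d)$ classifies as well as the noisy deep network. Both exponents are optimal. For symmetric losses we also prove the conjecture without noise in the updates, when the clipped population gradient is known only approximately.
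\end{abstract}

\section{Introduction}

Deep networks express some functions with exponentially fewer neurons than shallow ones, already on the real line \cite{telgarsky}. Whether training can exploit this is a separate question. Malach and Shalev-Shwartz \cite{ms} studied it for fractal distributions. Their main result (Theorem 5 in \cite{ms}) concerns a distribution on a Cantor set whose negative examples lie mostly in the smallest gaps. It says that a randomly initialized ReLU network has a small population gradient and an error close to $\frac12$. They conjectured that gradient-based algorithms fail whenever the error of shallow networks is exponentially close to $\frac12$.

Their theorem treats one family of distributions, at the starting point of training, and its proof needs the network to be affine on all the small intervals of the fractal. Later progress \cite{mysh} also relies on the network being regular near its initialization. But a long run of a stochastic algorithm can travel far, and may reach networks with exponentially many linear pieces and exponentially large slopes.

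We give an argument that needs no regularity of the network. Take any network, and add independent Gaussian noise to the weights and biases of its first layer. The later layers may compute an arbitrary function. The only parameter that matters is the \textbf{resolution} $\Lambda$, which is essentially the norm of the first layer divided by the noise level. For every distribution on $[-1,1]^d\times\{\pm1\}$ we prove
\[
\E\,(\text{advantage of the network})^2\;\le\; C_d\,\Lambda^{\frac{d+1}{2}}\cdot(\text{advantage of the best linear classifier}),
\]
and a similar bound for the part of the gradient that depends on the labels. Since these bounds hold around every point of the parameter space, they apply at every step of a noisy algorithm.

The same method gives more than the conjecture asks for. The conjecture says that when deep learning succeeds, a shallow network does slightly better than guessing. We show that a shallow network does \emph{almost as well as the deep one}: in fixed dimension, the best iterate of a polynomially long run at polynomial resolution is matched by one hidden layer of polynomial width.

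These results have two limitations. The first is that the bounds grow exponentially with $d$, which we show is unavoidable. The second is that we need some inexactness, either in the first layer or in the gradients. We do not settle the conjecture for exact gradient descent, or for SGD whose only noise comes from sampling.

\section{Related Work}

The closest result is that of Malach, Yehudai, Shalev-Shwartz and Shamir \cite{mysh}. For inputs uniform on a cube, they show that population gradient descent makes no progress unless a three-layer network weakly approximates the target. They assume that on a ball around the initialization, the network is Lipschitz in its parameters and its gradient is Lipschitz in the input. As they note, this excludes ReLU networks, extends to noisy gradient descent if the iterates keep this regularity, and does not readily extend to SGD. For noisy training we remove the regularity assumption, allow any input distribution and any update rule, and replace weak approximation by three layers with equally good classification by two. Their theorem does cover exact gradient descent, which ours does not.

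In growing dimension, depth can provably help gradient methods \cite{safranlee,rwl}. Lower bounds in that setting often come from a second moment over a family of nearly orthogonal targets \cite{failures,shamir}, combined with a comparison to a run that receives no signal \cite{shamir,abbe}. We borrow both devices. In our setting the target is fixed and arbitrary, and the second moment is taken over the noise.

Hanin and Rolnick \cite{hr} observed that the sawtooth network is fragile under weight noise, and bounded the number of linear regions of random networks in terms of the gradients of their neurons. Randomized smoothing \cite{lecuyer,cohen} shows that noise in the input or in the first layer makes the \emph{average} prediction smooth. This does not rule out that a constant fraction of the noisy networks are perfect, in which case an algorithm could keep its best iterate. Our second moment bound rules it out.

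The proofs use three further known ideas: the representation of smooth functions by halfspaces through the Radon transform \cite{ongie,msx}, the linear size of well-separated pair decompositions \cite{ck}, and the hard-core lemma \cite{impagliazzo} with Holenstein's optimal density \cite{holenstein}. We prove the versions that we need.

\section{Preliminaries}

Let $\Omega=[-1,1]^d$ and let $\D$ be a distribution on $\Omega\times\{\pm1\}$. The letters $C,c$ denote positive constants that depend only on $d$. Norms of vectors and matrices are Euclidean (Frobenius), halfspaces are closed, $\sigma(u)=u_+=\max\{u,0\}$, and $\sign(0)=1$.

The error of $h$ is $L_\D(h)=\Prb[\sign h(x)\ne y]$. As in \cite{ms}, $\Hc_{m,2}$ is the class of ReLU networks with one hidden layer of width $m$, and $L_\D(\Hc_{m,2})$ is the infimum of the error over this class. The \textbf{linear advantage} of $\D$ is
\[
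\adv(\D)=\tfrac12-\inf_{h\text{ affine}}L_\D(h).
\]
For a finite signed measure $\mu$ on $\Omega$, let $\norm{\mu}=|\mu|(\Omega)$ and let $\disc(\mu)=\sup_H|\mu(H)|$, where $H$ ranges over halfspaces. The measure $\mu_\D(A)=\E[y\mathbf 1_{x\in A}]$ has $\norm{\mu_\D}\le 1$ and satisfies
\begin{equation}\label{eq:basic}
\tfrac12-L_\D(h)=\tfrac12\int\sign h\,d\mu_\D,\qquad \disc(\mu_\D)\le2\adv(\D)\le3\disc(\mu_\D).
\end{equation}
The inequalities follow from $2\adv(\D)=\sup_H|2\mu_\D(H)-\mu_\D(\Omega)|$, since some halfspace contains $\Omega$.

Write $\tx=(x,1)$. A \emph{network} is a function $\net(x)=f(M\tx;u)$, where $M\in\R^{k\times(d+1)}$ holds the weights and biases of the first layer, $u$ holds all other parameters, and $f$ is measurable. This includes feed-forward networks of every depth, width and activation. In a \textbf{perturbed network}, $u$ is fixed and
\[
M=\bar M+\rho G,
\]
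where $\bar M$ is fixed, $\rho>0$, and $G$ has independent standard Gaussian entries. Its \textbf{resolution} is $\norm{\bar M}/\rho+\sqrt k$. For example, a centered Gaussian initialization of any variance has resolution $\sqrt k$, after conditioning on the later layers.

We also recall the Cantor distributions of \cite{ms}. Let $\Cc_j\subseteq[0,1]$ be stage $j$ of the middle-thirds construction, a union of $2^j$ intervals of length $3^{-j}$. The distribution $\D_n$ has balanced labels. Positive examples are uniform on $\Cc_n^\gamma$, obtained by removing a margin $\gamma<3^{-n}/2$ from both ends of each interval of $\Cc_n$. A negative example is uniform on $\Cc_{j-1}\setminus\Cc_j$ with probability $p_j$, for $1\le j\le n$. The \emph{approximation curve} is $P(j)=\frac12+\frac12\sum_{i\le j}p_i$. The \emph{fine} Cantor distribution has $p_n=1$, and its linear advantage is $2^{-n-1}$. We write $\alpha=\log2/\log3$.

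\section{Expressivity and Approximation under Noise}

We first determine how well a perturbed network can classify, regardless of how it was found.

\subsection{Depth Collapse}

Our basic inequality says that a measure which is almost orthogonal to all halfspaces is almost orthogonal to anything computed from a perturbed first layer.

\begin{theorem}\label{thm:core}
Let $M=\bar M+\rho G$ have resolution at most $\Lambda$. Let $\varphi$ be a measurable map from $\R^k$ to a Euclidean space, with $\E\norm{\varphi(M\tx)}^4\le\Gamma^4$ for all $x\in[-2,2]^d$. Then for every finite signed measure $\mu$ on $\Omega$,
\[
\E\norm{\int\varphi(M\tx)\,\tx^\top d\mu(x)}^2\le C\,\Gamma^2\Lambda^{\frac{d+1}2}\disc(\mu)\norm{\mu}.
\]
\end{theorem}

The last column of this matrix is $\int\varphi(M\tx)\,d\mu$. The other columns will be needed for gradients.

The proof is in Appendix~\ref{app:core}, and its idea is as follows. The left side is $\iint K\,d\mu\,d\mu$ for a correlation kernel $K$. However rough $\varphi$ is, $K(x,x')$ is smooth at scale $\norm{x-x'}/\Lambda$, because the noise moves the images of $x$ and $x'$ relative to each other. We cut the off-diagonal region into products of well-separated balls $Q,Q'$. Put $\epsilon=\Lambda^{(d+1)/2}\disc(\mu)$. By smoothness, each product contributes at most $C\Gamma^2\min\{\epsilon,|\mu|(Q)\}\min\{\epsilon,|\mu|(Q')\}$. The product of the two minima is comparable to $\epsilon^2$ times the probability that a random set of about $\norm\mu/\epsilon$ points hits both balls. A finite set hits only linearly many pairs, so the sum over all scales is $O(\Gamma^2\epsilon\norm\mu)$.

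To treat distributions on which linear classifiers do have an advantage, we pass to a part of the distribution on which they do not. The next lemma is proved in Appendix~\ref{app:hardcore}.

\begin{lemma}\label{lem:hardcore}
For every $\D$ and $m\ge1$ there is $w:\Omega\times\{\pm1\}\to[0,1]$ with $\E w=2L_\D(\Hc_{m,2})$, such that the measure $\mu_w(A)=\E[wy\mathbf 1_{x\in A}]$ has $\disc(\mu_w)\le Cm^{-\frac{d+1}{2d}}$.
\end{lemma}

\begin{theorem}\label{thm:collapse}
For every $\D$ and every perturbed network $\net$ of resolution at most $\Lambda$:
\begin{enumerate}
\item $\E\big(\frac12-L_\D(\net)\big)^2\le C\Lambda^{\frac{d+1}2}\adv(\D)$.
\item $\E\big(L_\D(\Hc_{m,2})-L_\D(\net)\big)_+^2\le C\,(\Lambda^d/m)^{\frac{d+1}{2d}}$ for every $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, use \eqref{eq:basic} and Theorem~\ref{thm:core} with $\varphi=\sign f(\cdot\,;u)$ and $\mu=\mu_\D$. For the second, take $w$ from Lemma~\ref{lem:hardcore}. For every value of $M$,
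\[
L_\D(\net)\ge\E_{\D}\Big[w\,\frac{1-y\sign\net(x)}2\Big]=L_\D(\Hc_{m,2})-\frac12\int\sign\net\,d\mu_w .
\]
Since $w$ does not depend on $M$, Theorem~\ref{thm:core} applies to $\mu_w$.
\end{proof}

Other kinds of noise give similar bounds. Suppose, for instance, that the entries of $G$ are uniform on $[-1,1]$. Adding to them Gaussians of standard deviation $s\le1$ changes the law of $M$ by at most $Cks$ in total variation. Conditioning on the uniform part then gives
$\Prb[L_\D(\net)\le\frac12-\epsilon]\le Cks+C(\Lambda/s)^{(d+1)/2}\adv(\D)/\epsilon^2$.

\subsection{Approximation Curve}

On a Cantor distribution, a network of depth $O(n')$ and constant width has error at most $1-P(n')$ \cite[Theorem 3]{ms}. We show that further depth does not help once $3^{n'}$ is much larger than the resolution. The proof is in Appendix~\ref{app:cantor}.

\begin{theorem}\label{thm:cantor}
Let $\D_n$ be a Cantor distribution and let $n'<n$. Every perturbed network $\net$ of resolution at most $\Lambda$ satisfies
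\[
\E\big(1-P(n')-L_{\D_n}(\net)\big)_+^2\le C(\Lambda3^{-n'})^{\alpha}.
\]
For the fine Cantor distribution, $\E(\frac12-L_{\D_n}(\net))^2\le C(\Lambda3^{-n})^\alpha$.
\end{theorem}

\subsection{Tightness}

\begin{theorem}\label{thm:tight}
\begin{enumerate}
\item Let $\D_n$ be the fine Cantor distribution, and let $3^{1-n}\le\rho\le\frac1{10}$. There is a perturbed ReLU network of width $2$, depth $O(n)$ and resolution $\Lambda=\sqrt5/\rho+1$ with $\E(\frac12-L_{\D_n}(\net))^2\ge c(\Lambda3^{-n})^\alpha$.
\item For every integer $q\ge2$ there are distributions $\D,\D'$ such that $\adv(\D)\le Cq^{-(d+1)/2}$, and $L_{\D'}(\Hc_{m,2})\ge\frac14$ for all $m\le cq^d/\log q$. On each of them, some perturbed ReLU network of resolution at most $Cq$ has zero error with probability at least $\frac12$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. The first part matches Theorem~\ref{thm:cantor} up to a constant. With $\rho=\frac1{10}$, it also shows that $\adv(\D)$ cannot be raised to a higher power in Theorem~\ref{thm:collapse}. The second part shows that the exponent $\frac{d+1}2$ is optimal, and that the width $\Lambda^d$ is optimal up to a logarithm.

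\section{Optimization Analysis}

We now turn to training. We start with the gradient at one point, and then consider entire runs.

\subsection{The Gradient Ignores the Labels}

Let $\Lc=\E_\D\,\ell(y\net(x))$ for a loss with $|\ell'|\le1$, such as the hinge or the logistic loss. Gradients are taken with respect to all parameters. They are averages of per-example gradients given by the chain rule, with any fixed convention at kinks. Let $\Lc^0$ be the same loss with each label replaced by a fair coin. Then $\nabla\Lc-\nabla\Lc^0$ is the part of the gradient that depends on the labels. For the hinge loss and outputs in $(-1,1)$, which is the setting of \cite{ms}, we have $\nabla\Lc^0=0$.

\begin{theorem}\label{thm:grad}
Let $\net$ be a perturbed network of resolution at most $\Lambda$, with $\E\norm{\nabla\net(x)}^4\le\Gamma^4$ for all $x\in[-2,2]^d$. For every $\D$,
\[
\E\norm{\nabla\Lc-\nabla\Lc^0}^2\le C\,\Gamma^2\Lambda^{\frac{d+1}2}\adv(\D).
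\]
For a Cantor distribution $\D_n$ and every $n'<n$,
\[
\Big(\E\norm{\nabla\Lc-\nabla\Lc^0}^2\Big)^{1/2}\le\Gamma\Big(3\big(P(n')-\tfrac12\big)+C(\Lambda3^{-n'})^{\alpha/2}\Big).
\]
\end{theorem}

\begin{proof}
Put $a(v)=\frac12(\ell'(v)+\ell'(-v))$. Checking both values of $y$ gives $\nabla\Lc-\nabla\Lc^0=\int a(\net)\nabla\net\,d\mu_\D$. Define
\begin{equation}\label{eq:phi}
\varphi(z)=a(f(z;u))\,\big(\nabla_zf(z;u),\nabla_uf(z;u)\big).
\end{equation}
Since $\nabla_M\net=(\nabla_zf)\tx^\top$, the coordinates of $a(\net)\nabla\net$ form a subset of the entries of $\varphi(M\tx)\tx^\top$. Also $\norm{\varphi(M\tx)}\le\norm{\nabla\net(x)}$. So Theorem~\ref{thm:core} gives the first bound. For the second, split $\mu_{\D_n}=\mu'+\mu''$ as in Lemma~\ref{lem:cantor} of Appendix~\ref{app:cantor}. That lemma bounds the contribution of $\mu''$. By Minkowski's inequality, $\mu'$ contributes at most $\sqrt2\,\Gamma\norm{\mu'}\le3\Gamma(P(n')-\frac12)$.
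\end{proof}

Theorems~\ref{thm:cantor} and~\ref{thm:grad} correspond to the two conclusions of \cite[Theorem 5]{ms}. For depth $t$ and width $k$, that theorem bounds the coordinates of the gradient by $5(P(n')-\frac12)$ and the error from below by $(\frac32-P(n'))(1-P(n'))$, except with probability $4tk^2(2/3)^{n'}$. Our error bound has the larger main term $1-P(n')$, decays at the optimal rate $2^{-n'}$, and depends neither on the depth nor on the later layers.

The initialization in that theorem is not Gaussian, but it can be handled directly. Its biases are $\frac12$ and the incoming weights of each neuron have $\ell_1$ norm less than $\frac12$, almost surely. By induction over the layers, all pre-activations lie in $(0,1)$ for $x\in[0,1]$. Hence the network predicts $+1$ everywhere, and $\nabla\net(x)$ is affine in $x$. By symmetry $\E y=\E[yx]=0$ for every Cantor distribution, so the error is $\frac12$ and the hinge gradient vanishes.

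\subsection{Hardness of Optimization with Noisy Weights}

A \textbf{noisy algorithm} works as follows. At step $\tau$ it chooses $(\bar M_\tau,u_\tau,\rho_\tau)$ in any way, using the past, samples, its own randomness, or even full knowledge of $\D$. Its next network $\net_\tau$ has parameters $(\bar M_\tau+\rho_\tau G_\tau,u_\tau)$, where $G_\tau$ is a fresh Gaussian matrix. Examples are perturbed gradient descent, stochastic gradient Langevin dynamics, and Adam followed by weight noise. The loss, batch size, step sizes and initialization are unrestricted. The following is our main theorem.

\begin{theorem}\label{thm:main}
Run a noisy algorithm for $T$ steps on any distribution $\D$, with any architecture. Fix $\Lambda\ge1$ and $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all steps $\tau\le T$ of resolution at most $\Lambda$:
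\begin{enumerate}
\item $L_\D(\net_\tau)\ge\frac12-C\sqrt{T\Lambda^{(d+1)/2}\adv(\D)/\delta}$.
\item $L_\D(\net_\tau)\ge L_\D(\Hc_{m,2})-\epsilon$, where $m=\big\lceil C\Lambda^d\,(T/(\epsilon^2\delta))^{\frac{2d}{d+1}}\big\rceil$.
\item $L_\D(\net_\tau)\ge1-P(n')-C\sqrt{T(\Lambda3^{-n'})^\alpha/\delta}$, if $\D=\D_n$ is a Cantor distribution and $n'<n$ is fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on everything that precedes the draw of $G_\tau$. Then $\net_\tau$ is a perturbed network, and its resolution is determined. If the resolution is at most $\Lambda$, then by Markov's inequality and Theorem~\ref{thm:collapse} or~\ref{thm:cantor}, the claim fails at step $\tau$ with conditional probability at most $\delta/T$. Now sum over $\tau$.
\end{proof}

If the noise is proportional to the norm of the first layer, the resolution is bounded automatically. For noise of a fixed size, it suffices to clip the updates of the first layer.

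\begin{corollary}\label{cor:main}
Consider a noisy algorithm with $M_\tau=M_{\tau-1}+U_\tau+\rho G_\tau$ and $\norm{U_\tau}\le1$. Suppose that $k$, $\norm{M_0}$ and $1/\rho$ are at most $2^{o(n)}$. Each of the following holds with probability $1-o(1)$ as $n\to\infty$:
\begin{enumerate}
\item If $\adv(\D)\le2^{-n}$, the first $2^{n/(d+2)}$ steps all have error at least $\frac12-2^{-cn}$.
\item On the fine Cantor distribution $\D_n$, the first $2^{0.6n}$ steps all have error at least $\frac12-2^{-cn}$.
\item If $k,\norm{M_0},1/\rho,1/\epsilon$ and $T$ are polynomial in $n$, then for any $\D$, the first $T$ steps all have error at least $L_\D(\Hc_{m,2})-\epsilon$, for some $m$ polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Doob's inequality, $\max_{\tau\le T}\|\sum_{i\le\tau}G_i\|^2\le nTk(d+1)$ with probability at least $1-1/n$. On this event all steps have resolution at most $\Lambda=(\norm{M_0}+T)/\rho+C\sqrt{nTk}\le T2^{o(n)}$. Apply Theorem~\ref{thm:main} with $\delta=1/n$, and note that $\frac{d+3}{2(d+2)}<1$ and $0.6(1+\alpha)<1$. In the third case $\Lambda$ is polynomial.
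\end{proof}

The first item is Conjecture 1 of \cite{ms} for these algorithms, on bounded domains of fixed dimension. It uses the hypothesis of the conjecture only at depth one.

\subsection{Hardness of Optimization with Inexact Gradients}

In Theorem~\ref{thm:main} the noise prevents the algorithm from holding on to a good network. We now let it update the weights exactly, with arbitrarily small steps, and show that it still cannot find one.

Let $\ell:\R\to[0,2]$ be \emph{symmetric}, meaning that $\ell(v)+\ell(-v)=2$, with $\ell'$ chosen even. An example is the hinge loss truncated at $2$. We clip the gradient of each example by dividing it by $\max\{1,\norm{\varphi(M\tx)}\}$, with $\varphi$ as in \eqref{eq:phi}. This leaves gradients of norm at most $1$ unchanged. Let $v(M,u)$ be the vector consisting of $\Lc-1$ and the population average of the clipped gradients. An \emph{oracle of accuracy $\eta$} is of one of two kinds: it adds independent $N(0,\eta^2)$ noise to each coordinate of $v$, or it rounds each coordinate to the nearest multiple of $\eta$.

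The first layer is initialized as $M_0=\rho G$. At step $\tau$, a \textbf{first-order algorithm} chooses $\Delta_\tau$ and $u_\tau$, moves to the network $\net_\tau$ with parameters $(M_0+\Delta_\tau,u_\tau)$, and calls the oracle there. Its choices may depend on $\D$, on its own randomness, and on earlier answers, but not otherwise on $M_0$. This covers gradient descent, momentum, Adam and line search, with any step sizes.

\begin{theorem}\label{thm:oracle}
Suppose that $\norm{\Delta_\tau}\le B$ for all $\tau$, and let $\zeta=(B/\rho+\sqrt k)^{\frac{d+1}2}\adv(\D)$. Every first-order algorithm with an oracle of accuracy $\eta$ satisfies
\[
\Prb\Big[\min_{\tau\le T}L_\D(\net_\tau)\le\tfrac12-\epsilon\Big]\le C\sqrt{T\zeta}\,\Big(\frac1\epsilon+\frac1\eta\Big).
\]
\end{theorem}

\begin{proof}
Consider a null run, in which the oracle answers as if $v=0$. In this run $(\Delta_\tau,u_\tau)$ is independent of $G$. Conditionally on it, $\net_\tau$ is a perturbed network of resolution at most $B/\rho+\sqrt k$. By Theorem~\ref{thm:collapse}, the event in question has probability at most $\min\{1,CT\zeta/\epsilon^2\}\le C\sqrt{T\zeta}/\epsilon$ in the null run.

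By symmetry, $\ell(y\net)-1=y(\ell(\net)-1)$ and $\ell'(y\net)=a(\net)$. So the coordinates of $v$ form a subset of the entries of $\int\hat\varphi(M\tx)\tx^\top d\mu_\D$, where $\hat\varphi=(\ell(f)-1,\varphi/\max\{1,\norm\varphi\})$ has norm at most $\sqrt2$. By Theorem~\ref{thm:core}, the true value $v_\tau$ at step $\tau$ of the null run satisfies $\E\norm{v_\tau}^2\le C\zeta$.

For the rounding oracle, the real and null runs coincide unless some $\norm{v_\tau}\ge\eta/2$. This has probability at most $CT\zeta/\eta^2$. For the Gaussian oracle, consider the joint law of $G$, the randomness of the algorithm, and the answers. By the chain rule, $\mathrm{KL}(\text{null}\,\|\,\text{real})=\sum_\tau\E\norm{v_\tau}^2/(2\eta^2)\le CT\zeta/\eta^2$, and Pinsker's inequality applies. In both cases the two runs are within total variation distance $C\sqrt{T\zeta}/\eta$.
\end{proof}

On the fine Cantor distribution, a ReLU network of constant width and depth $O(n)$ has zero error \cite[Theorem 1]{ms}. Yet if $B/\rho$, $k$, $1/\epsilon$ and $1/\eta$ are at most $2^{o(n)}$, every first-order algorithm needs $2^{n-o(n)}$ steps to reach advantage $\epsilon$ with constant probability, at any depth.

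\appendix

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

For $x,x'\in(-2,2)^d$ define
\[
K(x,x')=(\tx^\top\tx')\;\E\langle\varphi(M\tx),\varphi(M\tx')\rangle .
\]
Then $|K|\le C\Gamma^2$, and by Fubini's theorem
\begin{equation}\label{eq:energy}
\E\norm{\int\varphi(M\tx)\tx^\top d\mu}^2=\iint K\,d\mu\,d\mu .
\end{equation}
We need three lemmas. The first says that $K$ is smooth away from the diagonal.

\begin{lemma}\label{lem:kernel}
The kernel $K$ is smooth on $\{x\ne x'\}$. For every multi-index $\beta$ in the variables $(x,x')$ with $|\beta|\le2d+2$,
\[
|\partial^\beta K(x,x')|\le C\,\Gamma^2\big(\Lambda/\norm{x-x'}\big)^{|\beta|}.
\]
\end{lemma}

\begin{proof}
Fix $x_0\neq x_0'$ and let $r=\norm{x_0-x_0'}$. Let $X_0=[\tx_0,\tx_0']$ and $X=[\tx,\tx']$, which are $(d+1)\times2$ matrices. We have $\norm{X_0}\le C$, and $\det(X_0^\top X_0)\ge r^2$ by the Cauchy--Binet formula. Hence $S=(X_0^\top X_0)^{-1/2}$ has $\norm S\le C/r$. The columns of $X_0S$ are orthonormal.

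The matrix $Y=(MX-\bar MX_0)S/\rho$ has independent Gaussian rows. Its mean, and the covariance of each row, are
\[
A=\bar M(X-X_0)S/\rho,\qquad \Sigma=(XS)^\top(XS).
\]
Since $MX=\bar MX_0+\rho YS^{-1}$, we can write $\langle\varphi(M\tx),\varphi(M\tx')\rangle=\Psi(Y)$ for a function $\Psi$ that does not depend on $X$. Let $Z$ be a standard Gaussian $k\times2$ matrix. At $X=X_0$ the matrix $Y$ has the law of $Z$, so $\E\Psi(Z)^2\le\Gamma^4$.

Put $E=I-\Sigma^{-1}$, and write the rows of $Z$ and $A$ as column vectors $z_i,a_i$. For $X$ near $X_0$, a change of measure gives
\begin{gather}
K(x,x')=(\tx^\top\tx')\;\E\Big[\Psi(Z)\prod_{i=1}^kR_i\Big],\label{eq:ratio}\\
R_i=\det(I-E)^{1/2}\exp\Big(\tfrac12z_i^\top Ez_i+z_i^\top(I-E)a_i-\tfrac12a_i^\top(I-E)a_i\Big).\notag
\end{gather}
Now let $(x,x')$ range over the complex polydisc of radius $cr/\Lambda$ around $(x_0,x_0')$, keeping all transposes unconjugated. If $c$ is small enough, then $\norm A\le1$ and $\norm E\le1/(10\Lambda)\le1/(10\sqrt k)$ there, and each $R_i$ is holomorphic. With $b_i=\re((I-E)a_i)$, a Gaussian integral gives
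\[
\E|R_i|^2=\frac{|\det(I-E)|}{\det(I-2\re E)^{1/2}}\exp\Big(2b_i^\top(I-2\re E)^{-1}b_i-\re\big(a_i^\top(I-E)a_i\big)\Big).
\]
The logarithms of the numerator and of the denominator both equal $-\re\tr E+O(\norm E^2)$. Thus $\E|R_i|^2\le\exp(C\norm E^2+C\norm{a_i}^2)$, and by independence $\E\prod_i|R_i|^2\le C$.

By Cauchy--Schwarz, $\E|\Psi(Z)\prod_iR_i|\le C\Gamma^2$ throughout the polydisc. Cauchy's integral formula and Fubini's theorem then show that the right side of \eqref{eq:ratio} is holomorphic there. It is bounded by $C\Gamma^2$, so Cauchy's estimates give the claim.
\end{proof}

The second lemma bounds the integral of a smooth function by the discrepancy. It is a form of the Radon transform estimate in \cite{ongie,msx}.

\begin{lemma}\label{lem:radon}
Let $\Lambda\ge1$. Let $g$ be smooth and supported in a ball of radius $r$, with $|\partial^\beta g|\le a(\Lambda/r)^{|\beta|}$ for $|\beta|\le d+1$. Then every finite signed measure $\mu$ on $\R^d$ satisfies $|\int g\,d\mu|\le Ca\Lambda^{\frac{d+1}2}\disc(\mu)$.
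\end{lemma}

\begin{proof}
Translations and dilations preserve the discrepancy, so we may assume that the ball is the unit ball and that $a=1$. Fourier inversion in polar coordinates gives
\[
g(x)=\frac1{2(2\pi)^d}\int_{S^{d-1}}g_\omega(\omega^\top x)\,d\omega,\qquad g_\omega(t)=\int_\R|s|^{d-1}\hat g(s\omega)e^{ist}\,ds .
\]
Let $h_\omega(s)=s|s|^{d-1}\hat g(s\omega)$. It is continuously differentiable, and it decays rapidly together with its derivative. By Cauchy--Schwarz and Plancherel,
\[
\norm{g_\omega'}_{L^1}\le C\norm{(1+t^2)^{1/2}g_\omega'}_{L^2}\le C\big(\norm{h_\omega}_{L^2}+\norm{h_\omega'}_{L^2}\big).
\]
Therefore
\[
\int_{S^{d-1}}\norm{g_\omega'}_{L^1}^2d\omega\le C\int_{\R^d}\big(1+\norm\xi^{d+1}\big)\big(|\hat g|^2+\norm{\nabla\hat g}^2\big)\,d\xi\le C\Lambda^{d+1}.
\]
For the last step, each function $F$ among $g,x_1g,\dots,x_dg$ has $\int|\hat F|^2\le C$ and $\int\norm\xi^{2d+2}|\hat F|^2\le C\Lambda^{2d+2}$, and we apply Cauchy--Schwarz.

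Since $g_\omega$ vanishes at infinity, $g_\omega(\omega^\top x)=\int g_\omega'(t)\mathbf 1_{\omega^\top x\ge t}\,dt$. Integrating against $\mu$ gives $|\int g\,d\mu|\le C\disc(\mu)\int\norm{g'_\omega}_{L^1}d\omega$, which proves the lemma.
\end{proof}

Next we decompose the off-diagonal region. Let $c_0=1/(16\sqrt d)$. Fix a lattice $V\subset\R^d$ and a smooth $\psi\ge0$, supported in the ball of radius $c_0$ around the origin, with $\sum_{v\in V}\psi(x-v)=1$ for all $x$. Fix a smooth $\chi\ge0$, supported in $\{\frac12\le\norm x\le2\}$, with $\sum_{r\in2^{\mathbb Z}}\chi(x/r)=1$ for $x\ne0$. For a triple $\pi=(r,v,v')\in2^{\mathbb Z}\times V\times V$ define
\[
w_\pi(x,x')=\chi\big((x-x')/r\big)\,\psi(x/r-v)\,\psi(x'/r-v').
\]
These functions sum to $\mathbf 1_{x\ne x'}$. The function $w_\pi$ is supported in $Q_\pi\times Q'_\pi$, where $Q_\pi,Q_\pi'$ are the closed balls of radius $c_0r$ around $rv,rv'$. Call $\pi$ \emph{active} if $w_\pi$ does not vanish identically on $\Omega\times\Omega$. An active triple has $r\le4\sqrt d$, both of its balls lie in $(-2,2)^d$, and
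\begin{equation}\label{eq:sep}
r/4\le\norm{x-x'}\le3r\qquad\text{for all }x\in Q_\pi,\ x'\in Q'_\pi .
\end{equation}

\begin{lemma}\label{lem:count}
For every finite positive measure $\nu$ and every $\epsilon>0$,
\[
\sum_{\pi\text{ active}}\min\{\epsilon,\nu(Q_\pi)\}\,\min\{\epsilon,\nu(Q'_\pi)\}\le C\epsilon\norm\nu .
\]
\end{lemma}

\begin{proof}
Say that a finite set $S$ \emph{hits} $\pi$ if it meets both $Q_\pi$ and $Q'_\pi$. We first show, in the spirit of \cite{ck}, that $S$ hits at most $C|S|$ active triples.

Order $S$ as $s_1,s_2,\dots$, each time choosing a point farthest from those already chosen. Let $r_j$ be the distance from $s_j$ to the earlier points, with $r_1=\infty$. The $r_j$ are non-increasing, and for any $b>0$ each point of $S$ is within distance $b$ of $S_b=\{s_j:r_j>b\}$.

Suppose that $S$ hits an active triple $(r,v,v')$ at points $x,x'$. Choose points of $S_{r/16}$ within distance $r/16$ of $x$ and of $x'$. By \eqref{eq:sep} they are distinct and at distance at most $4r$. So the later of the two, say $s_j$, has $r/16<r_j\le4r$. Also, $rv$ and $rv'$ are within distance $4r$ of $s_j$. Charge the triple to $s_j$. Given $s_j$, there are at most six choices of $r$, and for each of them at most $C$ choices of $(v,v')$. This proves the bound $C|S|$.

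Now let $S$ be the set of points of a Poisson process with intensity $\nu/\epsilon$. It meets a ball $Q$ with probability $1-e^{-\nu(Q)/\epsilon}\ge\min\{\epsilon,\nu(Q)\}/(2\epsilon)$. The two balls of an active triple are disjoint, so it meets them independently. Hence the sum in the lemma is at most
\[
4\epsilon^2\sum_{\pi\text{ active}}\Prb[S\text{ hits }\pi]\le C\epsilon^2\,\E|S|\le C\epsilon\norm\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Fix any $\epsilon>\Lambda^{(d+1)/2}\disc(\mu)$. Since $K$ is bounded, dominated convergence gives
\[
\iint K\,d\mu\,d\mu=\sum_xK(x,x)\,\mu(\{x\})^2+\sum_{\pi\text{ active}}\iint Kw_\pi\,d\mu\,d\mu ,
\]
where the first sum is over the atoms of $\mu$. Applying Lemma~\ref{lem:radon} with $\Lambda=1$ to bump functions shrinking to $x$ shows that $|\mu(\{x\})|\le C\disc(\mu)$. So the first sum is at most $C\Gamma^2\epsilon\norm\mu$.

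Fix an active $\pi=(r,v,v')$. By Lemma~\ref{lem:kernel} and \eqref{eq:sep}, the function $Kw_\pi$ is smooth, and $|\partial^\beta(Kw_\pi)|\le C\Gamma^2(\Lambda/r)^{|\beta|}$ for $|\beta|\le2d+2$. Let $g(x')=\int(Kw_\pi)(x,x')\,d\mu(x)$, which is smooth and supported in $Q'_\pi$. Differentiate under the integral, and use the better of Lemma~\ref{lem:radon} and the trivial bound. This gives
\[
|\partial^\beta g|\le C\Gamma^2(\Lambda/r)^{|\beta|}\min\{\epsilon,|\mu|(Q_\pi)\}\qquad\text{for }|\beta|\le d+1 .
\]
The same two bounds, now applied to $g$, give
\[
\Big|\iint Kw_\pi\,d\mu\,d\mu\Big|\le C\Gamma^2\min\{\epsilon,|\mu|(Q_\pi)\}\,\min\{\epsilon,|\mu|(Q'_\pi)\}.
\]
By Lemma~\ref{lem:count}, the sum over $\pi$ is at most $C\Gamma^2\epsilon\norm\mu$. The theorem follows from \eqref{eq:energy} by letting $\epsilon$ decrease to $\Lambda^{(d+1)/2}\disc(\mu)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hardcore}}\label{app:hardcore}

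We use the following result (\cite{masx}; see also \cite[Theorem 2]{siegel} for the Heaviside activation). For every convex combination of indicators of halfspaces and every $j\ge1$, there is a combination of at most $j$ such indicators that differs from it by at most $Cj^{-\frac{d+1}{2d}}$ at every point of the unit ball. By scaling, the same holds on $\Omega$.

\begin{proof}
Let $L^*=L_\D(\Hc_{m,2})\le\frac12$. If $m<4$ or $L^*=0$, take $w=2L^*$. Otherwise let
\[
\mathcal W=\{w\in L^2(\D):0\le w\le1,\ \E w=2L^*\},
\]
which is convex and weakly compact. Let $\mathcal G$ be the convex hull of the functions $\pm\mathbf 1_H$. By the minimax theorem,
\[
\min_{w\in\mathcal W}\disc(\mu_w)=\min_{w\in\mathcal W}\sup_{g\in\mathcal G}\E[wyg(x)]=\sup_{g\in\mathcal G}\min_{w\in\mathcal W}\E[wyg(x)].
\]
Fix $g\in\mathcal G$. Apply the quoted result with $j=\lfloor m/4\rfloor$, separately to the terms of $g$ with positive and with negative coefficients. We get a linear combination $g_0$ of at most $m/2$ indicators with $|g-g_0|\le Cm^{-\frac{d+1}{2d}}$ on $\Omega$. Put $U=yg_0(x)$. It suffices to find $w\in\mathcal W$ with $\E[wU]\le0$.

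The indicator of $\{t\ge0\}$ is the pointwise limit of $\sigma(Nt+1)-\sigma(Nt)$ as $N\to\infty$. So if $s$ is not one of the finitely many values of $g_0$, then $\sign(g_0-s)$ is a pointwise limit of signs of networks in $\Hc_{m,2}$, and its error is at least $L^*$. Adding the errors of $g_0-s$ and $g_0+s$ gives
\begin{equation}\label{eq:two}
\Prb[U<s]+\Prb[U<-s]\ge2L^*\qquad\text{for almost every }s>0 .
\end{equation}
Let $q$ be the smallest number with $\Prb[U\le q]\ge2L^*$. Let $w$ equal $1$ on $\{U<q\}$, equal $0$ on $\{U>q\}$, and equal the constant on $\{U=q\}$ that makes $\E w=2L^*$. If $q\le0$, then $\E[wU]\le0$. If $q>0$, then by \eqref{eq:two},
\[
\E[wU]=\int_0^q\big(2L^*-\Prb[U\le s]\big)\,ds-\int_0^\infty\Prb[U<-s]\,ds\le0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:cantor}}\label{app:cantor}

\begin{lemma}\label{lem:cantor}
For $n'<n$ we can write $\mu_{\D_n}=\mu'+\mu''$, where $\norm{\mu'}\le2P(n')-1$ and, for all $M$ and $\varphi$ as in Theorem~\ref{thm:core},
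\[
\E\norm{\int\varphi(M\tx)\tx^\top d\mu''}^2\le C\,\Gamma^2(\Lambda3^{-n'})^\alpha .
\]
\end{lemma}

\begin{proof}
Writing $\mathcal U$ for the uniform distribution, we have
\[
\mu_{\D_n}=\tfrac12\sum_{j=1}^np_j\big(\mathcal U(\Cc_n^\gamma)-\mathcal U(\Cc_{j-1}\setminus\Cc_j)\big).
\]
Let $\mu'$ consist of the terms with $j\le n'$, and $\mu''$ of the rest. Then $\norm{\mu'}\le\sum_{j\le n'}p_j=2P(n')-1$. The measure $\mu''$ is supported on $\Cc_{n'}$, and each interval $I$ of $\Cc_{n'}$ has $\mu''(I)=0$ and $|\mu''|(I)\le2^{-n'}$.

Fix $x'\in[0,1]$ and let $b=\Lambda3^{-n'}$. For $s\ge3^{-n'}$, at most $C2^{n'}s^\alpha$ of these intervals are within distance $s$ of $x'$. So the intervals within distance $b$ contribute at most $C\Gamma^2b^\alpha$ to $|\int K(x,x')\,d\mu''(x)|$. On an interval whose distance from $x'$ lies in $(2^ib,2^{i+1}b]$, Lemma~\ref{lem:kernel} shows that $K(\cdot,x')$ varies by at most $C\Gamma^22^{-i}$. Since $\mu''(I)=0$, these intervals together contribute at most $C\Gamma^22^{-i}(2^ib)^\alpha$. As $\alpha<1$, the sum over $i\ge0$ is at most $C\Gamma^2b^\alpha$. Now integrate over $x'$ and use \eqref{eq:energy}.
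\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cantor}]
By \eqref{eq:basic},
\[
\big|\tfrac12-L_{\D_n}(\net)\big|\le P(n')-\tfrac12+\tfrac12\Big|\int\sign\net\,d\mu''\Big| .
\]
Apply Lemma~\ref{lem:cantor} with $\varphi=\sign f(\cdot\,;u)$. For the fine distribution take $n'=n-1$, so that $P(n')=\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}[Proof of part 1]
Let $\kappa=3^{1-n}$. The first layer has one neuron, with $\bar M=(1,2)$ and $M=(\lambda,s)$. The tent map $\Phi(t)=2\sigma(t)-4\sigma(t-\frac12)$ has a $j$-th iterate $\Phi^j$ of period $2^{1-j}$ on $[0,1]$. Choose $j=O(n)$ with $2^{j-1}\kappa\ge4$, and let
\[
f(z)=\Phi^j\big(\sigma(z)/(2^{j-1}\kappa)\big)-\tfrac12 .
\]
On $[0,4]$, $\sign f$ agrees with a square wave $h$ of period $\kappa$. So when $|\lambda-1|\le\rho$ and $|s-2|\le\rho$,
\[
1-2L_{\D_n}(\net)=F(\lambda,s):=\int h(\lambda x+s)\,d\mu_{\D_n}(x).
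\]
The function $F$ has period $\kappa$ in $s$. Its first Fourier coefficient in $s$ has modulus $\frac2\pi|\int e^{2\pi i\lambda x/\kappa}d\mu_{\D_n}|$.

Let $a$ be the left endpoint of a uniformly random interval of $\Cc_{n-1}$, so that $a/\kappa$ is an integer. The measure $\mu_{\D_n}$ is the average of the translates by $a$ of a measure $\nu$ on $[0,\kappa]$. This measure spreads mass $-\frac12$ uniformly on the middle third, and mass $\frac14$ uniformly on a centered subinterval of each outer third. With $\sinc t=\sin t/t$, for $|\lambda-1|\le\frac1{10}$ we get
\[
\Big|\int e^{2\pi i\lambda x/\kappa}d\nu\Big|=\frac12\Big|\cos\frac{2\pi\lambda}3\,\sinc\Big(\frac{\pi\lambda}3-\frac{2\pi\lambda\gamma}\kappa\Big)-\sinc\frac{\pi\lambda}3\Big|\ge\frac12\sinc\frac{\pi\lambda}3\ge\frac13 ,
\]
because the cosine is negative and both values of $\sinc$ are positive.

Since $\kappa\le\rho$, the range $|s-2|\le\rho$ contains a whole number of periods of total length at least $\rho$, and the density of $s$ is at least $c/\rho$ there. The density of $\lambda-1$ is at least a constant times the triangular density on $[-\rho,\rho]$, whose characteristic function is $\sinc^2(\rho t/2)$. Let $a'$ be an independent copy of $a$. Using Bessel's inequality in $s$, and then integrating $|\E_ae^{2\pi i\lambda a/\kappa}|^2$ against the triangular density, we obtain
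\[
\E\big(\tfrac12-L_{\D_n}(\net)\big)^2\ge c\,\E\,\sinc^2\frac{\pi\rho(a-a')}\kappa\ge c\,\Prb\Big[|a-a'|\le\frac\kappa{4\rho}\Big]\ge c\Big(\frac\kappa\rho\Big)^\alpha .
\]
The last step uses $\Prb[|a-a'|\le3^{-i}]\ge2^{-i}$ for all integers $i\ge0$. Since $\kappa/\rho\ge c\Lambda3^{-n}$, this proves the claim.
\end{proof}

\begin{proof}[Proof of part 2]
Let $x$ be uniform on the grid $\{\frac1q,\frac2q,\dots,1\}^d$, which has $N=q^d$ points, and give each grid point $v$ a label $y_v$. Let $\mathbf 1$ be the all-ones vector. Take $k=d$, $\bar M\tx=x+2\cdot\mathbf 1$ and $\rho=c/q$, so that the resolution is at most $Cq$. For small $c$, with probability at least $\frac12$ we have $\norm{\rho G\tx}_\infty\le\frac1{4q}$ on all of $\Omega$. On this event the first ReLU layer acts as the identity, and the ReLU network
\[
f(z)=\sum_vy_v\,\sigma\Big(\frac1{2q}-\norm{\sigma(z)-v-2\cdot\mathbf 1}_\infty\Big)
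\]
classifies every grid point correctly. It remains to choose the labels.

By \cite{matousek}, any $N$ points in $\R^d$ have a $\pm1$ labeling whose sum over every halfspace is at most $CN^{\frac12-\frac1{2d}}$ in absolute value. (For $d=1$, alternate the signs.) By \eqref{eq:basic}, this labeling gives a distribution $\D$ with $\adv(\D)\le Cq^{-(d+1)/2}$.

For $\D'$, choose the labels uniformly at random, and let $m=\lfloor cq^d/\log q\rfloor$. We may assume $m\ge1$. The VC dimension of $\Hc_{m,2}$ is at most $Cm\log(2m)$ \cite{bhlm}. So for small $c$, Sauer's lemma shows that this class induces fewer than $e^{N/8}$ labelings of the grid. By Hoeffding's inequality, each of them has error below $\frac14$ with probability at most $e^{-N/8}$. Hence some choice of labels has $L_{\D'}(\Hc_{m,2})\ge\frac14$, and the same then holds for all smaller widths.
\end{proof}

\end{document}
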